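# On Multimarginal Partial Optimal Transport in Geodesic Spaces: Minimum-Cost Flow or Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multimarginal partial optimal transport (MPOT) between any number of discrete measures, with $N$ atoms in total, for the barycentric cost with exponent 1 or 2. We prove a dichotomy that covers every geodesic space. On an interval or a circle, integer masses always admit an integral optimal plan, and MPOT is equivalent to minimum-cost flow under nearly linear time reductions. It can therefore be solved exactly in deterministic time $N^{1+o(1)}$ for polynomially bounded integer data. On every other geodesic space, every rational polytope is an affine image of a set of optimal plans, and linear feasibility reduces to MPOT with nearly linear size. On every fixed metric graph with a branch point, high-accuracy MPOT is equivalent to high-accuracy sparse linear programming.

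## 1 Introduction

Partial optimal transport compares measures by moving only a prescribed amount of their mass [10]. It allows unequal total masses and can leave outliers unmatched. Kitagawa and Pass [19] extended it to $m$ measures and showed that, for the quadratic cost, the resulting multimarginal problem (MPOT) computes a partial version of the Wasserstein barycenter [1].

There are two main approaches to computation. The first treats the cost as an arbitrary tensor. Le et al. [20] added a dummy atom to each measure, turning MPOT into balanced multimarginal transport (MOT). They obtained the bound $\widetilde O(m^3(n+1)^m/\varepsilon^2)$ for $n$ atoms per measure and a bounded extended cost. The bound for MOT has since been lowered to $\widetilde O(m^2n^m/\varepsilon)$, and the factor $n^m$ is essentially unavoidable for arbitrary tensors [4]. The tensor program is not a minimum-cost flow problem when $m\ge3$ [22].

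The second approach uses the geometry of the underlying space. For two measures there are specialized algorithms on the line [6, 7] and on trees [21]. For uniform masses on the line, nearly linear time is known [3, 11]. For many measures, balanced transport on the line is solved by sorting. In fixed Euclidean dimension it is solved in polynomial time by the ellipsoid method [2], an argument that also applies to partial transport.

A dummy atom is not a point of the underlying space, so the equivalence of [20] does not transfer fast geometric algorithms from MOT to MPOT. This paper determines which problem MPOT is equivalent to when the geometry is kept.

**Contribution.** We show that there are exactly two cases.

| Geodesic space | Optimal plans for integer masses | Complexity of MPOT |
|---|---|---|
| Interval or circle | An integral one always exists | Equivalent to minimum-cost flow, hence time $N^{1+o(1)}$ |
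| Any other | Can represent any rational polytope | At least as hard as sparse linear feasibility, and equivalent to it on metric graphs |

The upper bounds hold for every $m$. The lower bounds use a growing number of measures.

Several ingredients have predecessors. Integrality on an interval can also be derived from lattice polyhedra [17]. In the Euclidean plane, integrality is known to fail [16], and sparse barycenters are NP-hard to find [8]. Universality is known for three-way transportation polytopes [13], relaxations of labeling problems [23] and two-commodity flow [15]. Our encoding of linear equations follows that tradition. The new step is to realize it with distances alone, in any space other than an interval or a circle.

Our algorithm adapts the iterative refinement of Axiotis et al. [5], whose nearly linear reduction needs summands of bounded size. It also uses geometric rounding as in [24], the cut representation of Monge arrays [18], and periodic lifting on the circle [14].

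**Organization.** Section 2 defines the problems. Section 3 states the two equivalent forms and the algorithm, and Section 4 concludes. Full proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The number $U\ge2$ bounds the integers in the input. "Polynomially bounded" and $\mathrm{poly}$ refer to the input size, $U$ and, where present, $1/\varepsilon$. The notation $\widetilde O$ hides powers of their logarithms.

## 2 Preliminary

### 2.1 Multimarginal Partial Optimal Transport

Let $(M,d)$ be a geodesic space, meaning that any two points are joined by an isometric copy of a segment. Fix $p\in\{1,2\}$. We are given measures $P_k=\sum_{i=1}^{n_k}r_{ki}\delta_{x_{ki}}$ and weights $\lambda_k>0$ for $k\in[m]$, and a mass $0<s\le\min_k\|r_k\|_1$. Put $N=\sum_k n_k$. The cost of a tuple $v\in\prod_k[n_k]$ is
$$C_v=\inf_{z\in M}\sum_{k}\lambda_k\,d(x_{kv_k},z)^p .$$

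A *plan* is a tensor $X\ge0$ of total mass $s$ whose marginals satisfy $\nu_k(X)\le r_k$. We write $\mathbf{MPOT}$ for the minimum of $\langle C,X\rangle$ over plans. Linear programming duality gives $\mathbf{MPOT}=\max_{u\ge0}\Lambda(u)$, where
$$\Lambda(u)=s\inf_z\sum_k\phi_k(z)-\langle u,r\rangle,\qquad \phi_k(z)=\min_i\big[\lambda_kd(x_{ki},z)^p+u_{ki}\big].\tag{1}$$
We call the numbers $u_{ki}$ *prices*.

In complexity statements, masses and weights are integers, and positions are rationals with a common denominator. An *exact solution* consists of the marginals of an optimal plan together with optimal prices. An *$\varepsilon$-solution* consists of the marginals of a plan of cost at most $\mathbf{MPOT}+\varepsilon$. A *metric graph* is a finite connected graph with rational edge lengths, including the interior points of its edges.

### 2.2 Monotone Plans

Suppose that $M=\mathbb R$, the atoms are sorted, and marginals $\nu_k$ of common mass $s$ are prescribed. Put $F_k(i)=\sum_{j\le i}\nu_{kj}$. As a time $\tau$ runs through $(0,s]$, let coordinate $k$ sit at atom $i$ while $F_k(i-1)<\tau\le F_k(i)$. Thus it *jumps* to the next atom at time $F_k(i)$. The *monotone plan* gives each tuple a mass equal to the time spent there.

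This plan is optimal for its marginals, because each marginal can be coupled monotonically to an optimal barycenter. Its cost is therefore a convex function of the jump times, being the value of a linear program as a function of the right-hand side.

### 2.3 Flows, Linear Programs and Reductions

*Minimum-cost flow* asks for an optimal flow and optimal node potentials. For integer data both can be chosen integral, and the problem reduces to minimum-cost circulation. We use the following deterministic version of the theorem of [12].

**Proposition 1** ([9, Theorem 1.1]). *Consider a graph with $E$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $U'$. An exact minimum-cost flow can be computed deterministically in time $E^{1+o(1)}\log U\log U'$.*

Optimal potentials are shortest-path distances in the residual graph, and one more flow computation finds them.

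*Sparse linear programming* is the following problem, as in [15]. The input is $\varepsilon>0$ and an integer system $Ax\le b$ that has a solution with $\|x\|_\infty\le U$. The output is an $x$ with $Ax\le b+\varepsilon\mathbf 1$. The size is the number of nonzeros of $A$, which we assume has no zero row or column. No almost-linear time algorithm is known for this problem.

One problem *reduces* to another if an instance of size $N$ can be solved in time $\widetilde O(N)$ plus $\widetilde O(1)$ calls on instances of size $\widetilde O(N)$ and bit length $\widetilde O(1)$. Two problems are *equivalent* if each reduces to the other. All reductions below are deterministic.

## 3 Equivalent Forms of Multimarginal Partial Optimal Transport

### 3.1 Two Legs and Three Legs

Call unit-speed geodesic segments $\gamma_1,\dots,\gamma_q$ starting at a common point $o$ *legs* if
$$d(\gamma_i(t),\gamma_j(t'))\ge\min(t,t')\qquad(i\ne j).$$
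The legs form a *star* if this distance always equals $t+t'$. The two halves of a segment form a star with two legs.

**Lemma 1.** *A geodesic space that is isometric to neither an interval of $\mathbb R$ nor a circle contains three legs.*

For example, three coordinate half-axes give three legs in the Euclidean plane.

Suppose a measure has an atom at $o$ and sends part of it along each leg. Sending more along one leg delays all its jumps on that leg, and an outlier at the far end absorbs the difference. The delays over the legs sum to zero. With two legs this leaves one free variable per measure. With three legs it gives an equation in three variables, which can perform addition.

To make this precise, let $h\ge2$ and define
$$\Theta=\Big\{\theta\in\mathbb R^{h\times q}:\ \sum_{j=1}^q\theta_k^j=0\ \text{ for all }k\Big\},\qquad H(\theta)=\sum_{e=1}^Ew_e\big(\theta^{j_e}_{k_e}-\theta^{j_e}_{l_e}-c_e\big)_+ .$$
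Here $E\ge1$, $k_e\neq l_e$, and $w_e\ge1$ and $c_e$ are integers.

**Lemma 2 (Simulation).** *Let $M$ contain $q\in\{2,3\}$ legs, and let $R\ge\max(1,\max_e|c_e|)$ be an integer. In nearly linear time one can construct an MPOT instance on the legs, a number $V_0$, a number $\kappa\ge1/\mathrm{poly}$, and an affine map $X\mapsto\theta(X)$ with integer coefficients. The instance has $O(h+E)$ atoms and polynomially bounded data, and the following hold.*

*(a) Every $\theta\in\Theta$ with $\|\theta\|_\infty\le R$ equals $\theta(X)$ for a plan $X$ of cost $V_0+\kappa H(\theta)$.*

*(b) For every plan $X$ there is $\theta'\in\Theta$ with $\langle C,X\rangle\ge V_0+\kappa H(\theta')$. If $X$ is optimal, then $\theta'=\theta(X)$.*

*(c) If the legs form a star and $X$ is $\varepsilon$-optimal, then the marginals of $X$ determine $\theta'$, in linear time, up to $\varepsilon$ in each entry.*

*(d) Suppose that $q=2$, all $j_e=1$, and $H$ has a minimizer over $\Theta$ with $\|\theta\|_\infty\le R$. Consider the network with arcs $l_e\to k_e$, capacities $w_e$ and costs $c_e$. Any optimal prices yield a minimum-cost circulation in this network in nearly linear time.*

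The proofs of Lemmas 1 and 2 are in Appendix C.

### 3.2 The First Equivalent Form

**Theorem 1.** *Let $M$ be a nondegenerate interval or a circle.*

*(i) If $s$ and all $r_{ki}$ are integers, then MPOT has an integral optimal plan.*

*(ii) Solving MPOT exactly is equivalent to minimum-cost flow.*

*(iii) An optimal plan, represented by its jump times, and optimal prices can be computed deterministically in time $N^{1+o(1)}\log^{O(1)}U$.*

*Proof sketch.* Given prices, we round the reduced costs down by a factor of at most two, so that they are described by $\widetilde O(N)$ thresholds. In terms of jump times, the rounded problem is dual to a flow problem. Solving it halves the dual gap, and integrality makes the process terminate. The converse is Lemma 2 with two legs. The full proof is in Appendix A. ∎

**Remark 1.** Balanced transport on the line only requires sorting. By part (ii), an $\widetilde O(N)$ algorithm for the partial problem would give a nearly linear algorithm for minimum-cost flow on all graphs. Parts (i) and (iii) include balanced barycenters on the circle as a special case.

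### 3.3 The Second Equivalent Form

**Theorem 2.** *Let $M$ be a geodesic space that is neither an interval nor a circle. Let $Q=\{x:Ax\le b,\ \|x\|_\infty\le U\}$, where $A$ and $b$ have integer entries bounded by $U$ and $A$ has $S$ nonzeros. In time $\widetilde O(S)$ one can construct a number $V_0$ and an MPOT instance on three fixed legs of $M$, with $O(S\log U)$ atoms and polynomially bounded data, such that:*

*(i) $\mathbf{MPOT}\ge V_0$, with equality if and only if $Q\neq\varnothing$. In that case an affine map with integer coefficients sends the set of optimal plans onto $Q$.*

*(ii) If $\mathbf{MPOT}\le V_0+\delta$, then some $x$ violates each inequality of $Q$ by at most $(SU)^{O(1)}\delta$.*

*Moreover, if $M$ is a fixed metric graph, then computing $\varepsilon$-solutions of MPOT is equivalent to sparse linear programming.*

*Proof sketch.* A term of $H$ can compare two variables on the same leg, and the relation $\theta_k^1+\theta_k^2+\theta_k^3=0$ performs an addition. These two operations express any linear system, and Lemma 2 transfers it to MPOT. On a metric graph, the algorithm of Theorem 1 works with sparse linear programs in place of flows. The full proof is in Appendix B. ∎

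**Example 1.** Apply Theorem 2 to the system $2x_1=1$ and $2x_{i+1}=x_i$ for $i<n$. The instance has $O(n)$ atoms and polynomially bounded integer masses. For no optimal plan $X$ and no integer $0<t<2^n$ is $tX$ integral.

**Corollary 1.** *All MPOT instances with integer masses on a geodesic space have integral optimal plans if and only if the space is an interval or a circle.*

**Remark 2.** On a tripod, that is, a star with three legs, the hardness for $p=1$ comes entirely from partiality. In the balanced problem, the cost on each leg is a weighted sum of $L^1$ distances between tail-mass functions. If the barycenter may put mass at most $g_j$ on leg $j$, its best tail function is the minimum of $g_j$ and the pointwise weighted median of the input tail functions. It remains to minimize $\sum_{j=1}^3 f_j(g_j)$ subject to $g\ge0$ and $\sum_jg_j\le s$. Each $f_j$ is convex, has integer breakpoints, and is evaluated by one sweep. Binary search finds an integral optimum in time $\widetilde O(N)$.

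### 3.4 Algorithmic Developments

Let $M$ be an interval, a circle or a fixed metric graph. Replace an interval by the convex hull of the atoms. Rescale lengths so that all positions and edge lengths are integer multiples of $\sum_k\lambda_k$. Let $K\ge1$ be a polynomially bounded integer with $\lambda_kd(x,z)^p\le K$ for all $k,x,z$.

To *normalize* prices, subtract $\min_iu_{ki}$ from the prices of each measure $k$, and then cap all prices at $K$. The subtraction changes $\Lambda$ by $(\|r_k\|_1-s)\min_iu_{ki}\ge0$. The cap leaves $\phi_k$ unchanged. So normalization does not decrease $\Lambda$.

**Proposition 2.** *After this rescaling, all $C_v$ are integers. Given integer prices $0\le u\le K$, one can construct in time $\widetilde O(N)$ a linear program $\mathcal L(u)$ with $\widetilde O(N)$ nonzeros and polynomially bounded integer data. It minimizes an objective $V(\xi)$ subject to capacity constraints $\nu(\xi)\le r$ and further constraints, called structural. It has these properties.*

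*(a) Every feasible $\xi$ describes a plan $X$ with marginals $\nu(\xi)$, integral if $\xi$ is integral, such that*
$$\langle C,X\rangle-\Lambda(u)\le2\big(V(\xi)-\Lambda(u)\big).$$

*(b) For every $u'\ge0$, some polynomially bounded $\xi$ satisfies the structural constraints and*
$$V(\xi)+\langle u',\nu(\xi)-r\rangle\le\Lambda(u').$$

*(c) On an interval or a circle, $\mathcal L(u)$ is the dual of a minimum-cost flow problem with $\widetilde O(N)$ arcs.*

*(d) $\mathcal L(u)$ has a polynomially bounded optimal solution. A point violating each constraint by at most $\delta$ can be moved, in time $\widetilde O(N)$, to a feasible point at distance at most $\mathrm{poly}\cdot\delta$.*

The proof is in Appendix C.3.

> **Algorithm 1: RefineMPOT**
> 1. Set $u=0$.
> 2. Repeat $\lceil\log_2(smK)\rceil+3$ times: solve $\mathcal L(u)$, and replace $u$ by the normalized optimal multipliers of its capacity constraints.
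> 3. Return $u$ and the plan described by the last solution.

## 4 Conclusion

For barycentric costs, MPOT is a minimum-cost flow problem on intervals and circles, and it contains general linear feasibility on every other geodesic space. On metric graphs these descriptions are tight up to logarithmic factors. Our results leave open the fine-grained complexity for a fixed number of measures in higher dimension. They also leave open whether the Euclidean problem reduces back to sparse linear programs of nearly linear size.

# Supplement

Appendices A and B derive the theorems from Lemmas 1 and 2 and Proposition 2. Appendix C proves those three statements without using the theorems.

## A PROOF OF THEOREM 1

**Step 1: Each round halves the gap.** Consider a round of Algorithm 1 that starts from prices $u$ and produces the plan $X$ and prices $u'$. By Lagrangian duality and Proposition 2(b), $\Lambda(u')$ is at least the optimal value of $\mathcal L(u)$. Proposition 2(a) then gives
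$$\langle C,X\rangle-\Lambda(u)\le2\big(\Lambda(u')-\Lambda(u)\big).\tag{2}$$
Put $g=\mathbf{MPOT}-\Lambda(u)$ and $g'=\mathbf{MPOT}-\Lambda(u')\ge0$. The left side of (2) is at least $g$, and the right side equals $2(g-g')$. Hence $g'\le g/2$ and $\langle C,X\rangle-\Lambda(u)\le2g$.

**Step 2: The algorithm is exact.** By Proposition 2(c), the primal and dual solutions in every round can be chosen integral. So $\langle C,X\rangle$ and $\Lambda(u)$ are integers. Initially $g\le smK$. In the last round we therefore have $0\le\langle C,X\rangle-\Lambda(u)<1$, and the two numbers are equal. Thus $X$, $u$ and $u'$ are optimal.

This reduces MPOT to minimum-cost flow, and Proposition 1 gives (iii). It also proves (i) for rational positions and weights. The real case follows by approximation, since there are finitely many integral plans and the value is continuous in $C$.

**Step 3: The converse reduction.** Take a circulation problem with $h$ nodes, arcs $l_e\to k_e$, capacities $w_e$ and costs $c_e$. Its dual is the minimization of
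$$\sum_ew_e(\theta_{k_e}-\theta_{l_e}-c_e)_+$$
over $\mathbb R^h$. Shortest-path potentials give a minimizer bounded by $R=h\max(1,\max_e|c_e|)$. This is the problem of minimizing $H$ over $\Theta$ with $q=2$ and all $j_e=1$.

Apply Lemma 2 to the two halves of a segment in $M$. By (a) and (b), $\mathbf{MPOT}=V_0+\kappa\min_\Theta H$, and every optimal plan has $\theta(X)\in\arg\min_\Theta H$. By (c), its marginals give these optimal potentials. By (d), the prices give an optimal circulation. ∎

## B PROOF OF THEOREM 2

**Step 1: Encoding a linear system.** Take $q=3$ legs from Lemma 1. Reserve one row of $\theta$, with index $0$, and call $y_k^j=\theta_k^j-\theta_0^j$ a *value on leg $j$*. The three values of each row sum to zero, and row $0$ provides the value $0$ on every leg.

An inequality $y_k^j-y_l^j\le c$ holds exactly when one term of $H$ vanishes. An equality takes two terms. We give all terms weight one.

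Given values $a$ and $a'$ on different legs, add a row and require it to equal them on those legs. Its third value is then $-a-a'$. Taking $a'=0$ moves a value to either other leg and changes its sign. With at most three such moves, $a$ or $-a$ can be placed on any leg. Additions and subtractions therefore take $O(1)$ rows each.

For each variable $x_i$, introduce a row whose first value is $x_i$ and whose second value is required to be $0$. Compute the entries of $Ax$ by doubling and adding, and impose the inequalities of $Q$. This uses $O(S\log U)$ rows and terms. Write $x(\theta)$ for the values representing the variables. The construction has two properties.

- Every $x\in Q$ equals $x(\theta)$ for some $\theta\in\Theta$ with $H(\theta)=0$ and $\|\theta\|_\infty\le R$, where $R=(SU)^{O(1)}$. We also take $R\ge U$.
- For every $\theta\in\Theta$, the point $x(\theta)$ violates each inequality of $Q$ by at most $(SU)^{O(1)}H(\theta)$. Indeed, each required equality fails by at most $H(\theta)$, and a chain of doublings amplifies errors by $O(U)$.

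Parts (i) and (ii) now follow from Lemma 2(a) and (b), using the affine map $X\mapsto x(\theta(X))$.

**Step 2: Linear programming reduces to MPOT on a graph.** The graph has a vertex of degree at least three, so it contains a star with three legs. When $Q\ne\varnothing$, an $\varepsilon'$-optimal plan has $H(\theta')\le\varepsilon'/\kappa$. By Lemma 2(c), its marginals give $\theta'$ up to $\varepsilon'$. With $\varepsilon'=\varepsilon/(SU)^{O(1)}$ we obtain an $x$ with $Ax\le b+\varepsilon\mathbf 1$.

**Step 3: MPOT on a graph reduces to linear programming.** Put $\eta=sm+1$, and multiply all weights $\lambda_k$ by $\lceil5\eta/\varepsilon\rceil$. It then suffices to reach error $5\eta$. Rescale lengths as in Section 3.4, which can only increase the permitted error.

Write $\mathcal L(u)$ with inequalities only. By Proposition 2(d), relaxing all of them by $\delta$ lowers the optimum by at most $\mathrm{poly}\cdot\delta$. The rate of decrease at $\delta=0$ is the smallest $\ell_1$ norm of an optimal dual solution. So there is a polynomially bounded optimal primal-dual pair. Primal feasibility, dual feasibility and zero duality gap thus form a valid input for sparse linear programming.

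Solve this system to accuracy $\delta$. Repair the primal point by Proposition 2(d), obtaining a feasible $\xi$, and replace negative multipliers by zero. The stationarity residual and the duality gap are at most $\mathrm{poly}\cdot\delta$. Let $\tilde u$ be the multipliers of the capacity constraints. Evaluating the Lagrangian at the bounded point of Proposition 2(b) gives
$$\Lambda(\tilde u)\ge V(\xi)-\mathrm{poly}\cdot\delta\ge V(\xi)-1$$
for a suitable $\delta=1/\mathrm{poly}$.

Round $\tilde u$ down to integers, which lowers $\Lambda$ by at most $sm$, and normalize to obtain $u'$. In place of (2) we get
$$\langle C,X\rangle-\Lambda(u)\le2\big(\Lambda(u')-\Lambda(u)+\eta\big).$$
In the notation of Appendix A, this gives $g'\le g/2+\eta$ and $\langle C,X\rangle-\mathbf{MPOT}\le g+2\eta$. After $O(\log(smK))$ rounds we have $g\le3\eta$, so the error is at most $5\eta$. ∎

## C PROOF OF REMAINING RESULTS

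### C.1 Proof of Lemma 1

Suppose first that the relative interior of every geodesic segment is open in $M$. The union $M^\circ$ of these interiors is dense in $M$ and locally isometric to $\mathbb R$. It contains a geodesic between any two of its points. It is therefore a connected one-dimensional Riemannian manifold with distance $d$, that is, an open interval or a circle. Since $M$ lies between $M^\circ$ and its completion, $M$ is an interval or a circle, contrary to the hypothesis.

Hence some interior point $x$ of a segment $\gamma$ is a limit of points $y\notin\gamma$. A nearest point $o\in\gamma$ to $y$ satisfies $d(o,x)\le2d(x,y)$, so $o$ is interior to $\gamma$ when $y$ is close to $x$. Let $\gamma_1,\gamma_2$ be the two parts of $\gamma$ starting at $o$, and let $\gamma_3$ join $o$ to $y$. Because $o$ is nearest to $y$, the point $\gamma_3(t)$ has distance $t$ from $\gamma$. So these are three legs. ∎

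### C.2 Proof of Lemma 2

**Step 1: The instance.** Put
$$D=\sum_ew_e,\qquad B=10R,\qquad s_0=4(2h+E)B,\qquad s=qs_0,\qquad \omega=10^4h.$$
Choose the unit of length so that each leg has length at least $75D$. The *radius* of a point is its distance from $o$.

There are two *anchor* measures, each with one atom of mass $s_0$ on every leg. The first has radius $25D$ and weight $\omega+h-2$. The second has radius $26D$ and weight $\omega$.

There are $h$ *ordinary* measures of weight one. Put $c_e^j=c_e$ if $j=j_e$, and $c_e^j=3R$ otherwise. On each leg $j$ we schedule jumps in $2h+E$ *windows*.

- In window $k\le h$, measure $k$ jumps at nominal time $kB$.
- In window $h+e$, measure $k_e$ jumps at nominal time $(h+e)B-c_e^j$, and measure $l_e$ at nominal time $(h+e)B$. Call these jumps $a_e$ and $a_e'$.
- In window $h+E+k$, measure $k$ jumps at nominal time $(h+E+k)B$.

Measure $k$ has a *central* atom of mass $qkB$ at $o$. On each leg it has one *inner* atom between every two consecutive jumps, with mass equal to the difference of their nominal times. On each leg it also has an *outlier* of mass $s$ at radius $75D$. Its total mass outside the outliers is $q(h+E+k)B<s_0$.

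The radii of the inner atoms lie in $[25D,26D]$ and are the same on all legs.

- For $p=2$, the first inner atom has radius $25D$. Jump $a_e$ increases the radius by $w_e$, and jump $a_e'$ increases it by $1$.
- For $p=1$, put $y_e=25D+\sum_{e'<e}w_{e'}$. The atom preceding a jump in window $h+e$ has radius $y_e$. The last inner atom has radius $y_{E+1}$.

A tuple *belongs* to the leg of its first anchor. Define $\theta_k^j(X)$ as the mass of the tuples of leg $j$ that use the central atom of measure $k$, minus $kB$.

**Step 2: Cost estimates.** The radius is a 1-Lipschitz function. So the cost of a tuple is at least the barycentric cost of its radii on the real line, with equality if the tuple lies on one leg.

If the two anchors lie on different legs, the cost is at least $\omega(12.5D)^p$. If both lie on leg $j$, the point $z_j=\gamma_j(25D)$ gives cost at most
$$\omega D^p+h(100D)^p\le2\omega D^p.$$
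The first anchor alone exceeds this when $d(z,z_j)>2D$. So in this case the infimum may be restricted to $d(z,z_j)\le2D$. The distances from such a point $z$ satisfy these bounds.

| Atom | Distance from $z$ |
|---|---|
| Inner, on leg $j$ | at most $3D$ |
| Inner, on another leg | at least $23D$ |
| Central | at most $27D$ |
| Outlier on leg $j$ | between $48D$ and $52D$ |
| Outlier on another leg | at least $48D$, and at least $98D$ in a star |

**Step 3: Cleaning a plan.** Apply the following moves, in order, to a plan $X$. None of them increases the cost.

1. In every tuple, move the second anchor to the leg of the first. Both anchors are fully used, so the marginals do not change.

2. Treat each inner atom in turn, say an atom $x$ of measure $k$ on leg $j$. Give all of $x$ that leg $j$ does not use to tuples of leg $j$ whose $k$-th coordinate is an outlier. There are enough such tuples, because the non-outlier mass of measure $k$ is less than $s_0$. A tuple of another leg that loses $x$ receives the outlier of its own leg. The gain per unit of mass is at least $(48^p+23^p-3^p-52^p)D^p\ge16$.

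3. Give any unused central mass of measure $k$ to tuples whose $k$-th coordinate is an outlier. The gain per unit is at least $(48^p-27^p)D^p$.

4. Replace each outlier by the outlier on the tuple's own leg. The radii are unchanged, and the tuple now lies on one leg, so the cost does not increase.

Moves 1–3 gain at least $1$ per unit of mass moved. In a star, so does each replacement in move 4.

Let $X'$ be the resulting plan, and put $\theta'=\theta(X')$. The central atoms are fully used, so $\theta'\in\Theta$. If $X$ is optimal, moves 1–3 move no mass, and hence $\theta'=\theta(X)$.

In $X'$, the outlier of measure $k$ on leg $j$ carries mass
$$s_0-(h+E+k)B-\theta'^{\,j}_k.$$
In a star, cleaning an $\varepsilon$-optimal plan changes this mass by at most $\varepsilon$. This proves (c).

**Step 4: The cost on one leg.** On leg $j$, the plan $X'$ uses all inner atoms fully. In the monotone plan with the same marginals on that leg, each jump $a$ of measure $k$ therefore occurs at a time $F_a$ equal to its nominal time plus $\theta'^{\,j}_k$. Let $\Phi(F)$ be the cost of this monotone plan. By Section 2.2, $\Phi$ is convex, and it is at most the cost of $X'$ on this leg.

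Fix any order of the jumps that respects the windows. On the full-dimensional region where the jumps occur in that order,
$$\Phi(F)=s_0C_{\rm last}+\sum_aF_a\,\big(C_{\text{before }a}-C_{\text{after }a}\big).$$
Here $C_{\rm last}$ is the cost of the final tuple, and the other two costs are those of the tuples just before and after jump $a$. By convexity, this affine function is a lower bound for $\Phi$ everywhere.

Let $\alpha_a$ be the coefficient of $F_a$ for the order in which each $a_e$ precedes $a_e'$. It does not depend on the leg. Exchanging $a_e$ and $a_e'$ adds
$$(C_{10}+C_{01}-C_{00}-C_{11})(F_{a_e}-F_{a_e'}),$$
where the subscripts record which of the two jumps have occurred. We claim that the first factor equals $\kappa w_e$.

- For $p=2$, the cost of radii $t_k$ is $\sum_k\lambda_kt_k^2-(\sum_k\lambda_kt_k)^2/\sum_k\lambda_k$. The claim holds with $\kappa=2/\sum_k\lambda_k$.
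- For $p=1$, during this window all ordinary coordinates lie between the anchors, and the smallest is a weighted median. The cost is a constant plus $\sum_kt_k-2\min_kt_k$, taken over the ordinary coordinates. The minimum is $y_e$ until both jumps have occurred, and $y_{e+1}$ afterwards. The claim holds with $\kappa=2$.

Maximizing over the orders that respect the windows gives
$$\Phi(F)\ge s_0C_{\rm last}+\sum_a\alpha_aF_a+\kappa\sum_ew_e(F_{a_e}-F_{a_e'})_+,\tag{3}$$
with equality whenever the jump times respect the order of the windows.

**Step 5: Summing over the legs.** Since $\sum_j\theta'^{\,j}_k=0$, the affine parts of (3) sum to a constant $V_0$ that does not depend on $\theta'$. On leg $j$,
$$F_{a_e}-F_{a_e'}=\theta'^{\,j}_{k_e}-\theta'^{\,j}_{l_e}-c_e^j.$$
Keeping only the terms with $j=j_e$ proves (b).

Now take $\theta\in\Theta$ with $\|\theta\|_\infty\le R$, and use the monotone plan with delays $\theta_k^j$ on each leg. Every jump in window $i$ lies within $4R$ of $iB$, so the windows are strictly separated and (3) is an equality. For $j\ne j_e$ we have $F_{a_e}-F_{a_e'}\le-R$, so those terms vanish. This proves (a). One sweep through the jumps computes all $\alpha_a$ and $V_0$.

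**Step 6: Recovering a circulation.** Let $\theta^*$ be a minimizer as in (d). The plan given by (a) is optimal. For optimal prices $u$, this plan minimizes $\langle C,X\rangle+\langle u,\nu(X)\rangle$ over all nonnegative tensors of mass $s$. The outliers have price zero, since they are not saturated.

For a jump $a$ on leg $j$, put
$$\beta_a^j=\alpha_a+u(\text{atom left})-u(\text{atom entered}).$$
Perturb the jump times individually. Small perturbations keep (3) an equality. Optimality therefore gives $\beta_a^j=0$ for a jump that is alone in its window, and
$$-\beta^j_{a_e}=\beta^j_{a_e'}=\kappa f_e^j,\qquad 0\le f_e^j\le w_e .$$
Moreover, $f_e^j=w_e$ if $F_{a_e}>F_{a_e'}$, and $f_e^j=0$ if $F_{a_e}<F_{a_e'}$. In particular $f^2=0$.

Sum $\beta_a^j$ over the jumps of measure $k$. The prices telescope to the price of the central atom, so the sum is the same on both legs. It is zero on leg 2. On leg 1, its vanishing is flow conservation for $f^1$ at node $k$. Thus $f^1$ is a circulation in complementary slackness with $\theta^*$, and it is optimal. It is computed from $u$ and the $\alpha_a$ alone, which proves (d). ∎

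### C.3 Proof of Proposition 2

**Step 1: Charts.** A *chart* consists of three things:

- a circle $\mathbb R/\ell\mathbb Z$ of integer length $\ell$;
- a set $Z$ of consecutive integer points of this circle, identified with points of $M$;
- for every atom, between one and three integer *images* on the circle.

We require that, for $z\in Z$, the distance $d(x,z)$ is the least distance on the circle from $z$ to an image of $x$.

A circle is its own chart. An interval is placed on a circle of more than twice its length. In both cases there is one chart and one image per atom.

For a metric graph, take one chart for each edge $[0,L]$ with endpoints $o,o'$. The images of $x$ are $-d(x,o)$, $L+d(x,o')$, and $x$ itself if it lies on the edge. The circle is taken long enough to prevent shortcuts.

For a given tuple, take an optimal $z$ and fix the images, lifted to $\mathbb R$, that realize the distances to it. Their weighted median or mean, clipped to the edge if necessary, is also optimal, and it can be taken to be an integer. Hence every $C_v$ is an integer attained at a point of some $Z$.

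**Step 2: Rounding the reduced cost.** Fix a chart and a measure $k$. List all lifts of its $n$ images as a nondecreasing sequence $(y_i)_{i\in\mathbb Z}$ with $y_{i+n}=y_i+\ell$. Let $u_i$ be the price of the corresponding atom. For integers $i,z$ define
$$c(i,z)=\lambda_k|y_i-z|^p,\qquad \phi_k(z)=\min_i[c(i,z)+u_i],$$
$$\psi_k(i)=\min_z[c(i,z)-\phi_k(z)]\ge-u_i,\qquad \rho_k(i,z)=c(i,z)-\psi_k(i)-\phi_k(z).$$
On $Z$, this $\phi_k$ agrees with (1). The array $\rho_k$ is nonnegative and has a zero in every row and every column. It satisfies the Monge inequality
$$\rho_k(i,z)+\rho_k(i',z')\le\rho_k(i,z')+\rho_k(i',z)\qquad(i\le i',\ z\le z').$$
Consequently its zero set is closed under coordinatewise minimum and maximum. Also, $\Delta_i(z)=\rho_k(i+1,z)-\rho_k(i,z)$ is nonincreasing in $z$.

Suppose $\rho_k(i_0,z)=0$. For $i\ge i_0$, row $i$ has a zero at some $z'\ge z$, so $\Delta_i(z)\ge\Delta_i(z')\ge0$. For $i<i_0$, row $i+1$ has a zero at some $z'\le z$, so $\Delta_i(z)\le\Delta_i(z')\le0$. Telescoping from $i_0$ gives
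$$\rho_k(j,z)=\sum_{i<j}\Delta_i(z)_++\sum_{i\ge j}\Delta_i(z)_- ,\tag{4}$$
with finitely many nonzero terms.

Let $W$ be the least power of two with $W\ge2K$. Round every term of (4) down to the set $\{0,1,2,4,\dots,W\}$, and call the resulting sum $\hat\rho_k$. Then
$$\tfrac12\min(\rho_k,W)\le\hat\rho_k\le\rho_k.\tag{5}$$

Each $\Delta_i$ is monotone and takes both a nonnegative and a nonpositive value. So each index $i$ contributes to $\hat\rho_k(j,z)$ a sum of $O(\log W)$ *corners*
$$w\,\mathbf 1[j>i,\ z\le\zeta]\qquad\text{or}\qquad w\,\mathbf 1[j\le i,\ z>\zeta],$$
with positive integer weights $w$. The family of corners is invariant under $(i,\zeta)\mapsto(i+n,\zeta+\ell)$.

**Step 3: The linear program.** In each chart, cut the integers periodically into *blocks* $(\zeta,\zeta']$ at all corner thresholds of all measures. Add at most two cuts per period, so that there is at least one cut and each block lies inside or outside the lifts of $Z$. Put $\phi=\sum_k\phi_k$.

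The variables of a chart are its mass $\sigma$, a number $G(\zeta)$ for each cut, and the numbers $F_k(i)$. Only one period is stored, and the rest is defined by
$$G(\zeta+\ell)=G(\zeta)+\sigma,\qquad F_k(i+n)=F_k(i)+\sigma .$$

The structural constraints say that $G$ and all $F_k$ are nondecreasing, that $G$ does not increase across blocks outside $Z$, and that the masses of the charts sum to $s$. The marginal $\nu(\xi)$ of an atom is the sum of the increments $F_k(i)-F_k(i-1)$ over its images in all charts.

The objective $V$ is the sum of the following terms, over one period of each chart:

- $(G(\zeta')-G(\zeta))\min_{(\zeta,\zeta']}\phi$ for each block;
- $(F_k(i)-F_k(i-1))\,\psi_k(i)$ for each image;
- $w(G(\zeta)-F_k(i))_+$ for each corner of the first type, and $w(F_k(i)-G(\zeta))_+$ for each corner of the second.

Each positive part is linearized with one extra variable.

**Step 4: Proof of (a).** Consider a chart with $\sigma>0$. For $\tau\in\mathbb R$, let $j_k(\tau)$ be the index $j$ with $F_k(j-1)<\tau\le F_k(j)$. Let $z(\tau)$ be a periodically chosen minimizer of $\phi$ in the block with $G(\zeta)<\tau\le G(\zeta')$. Letting $\tau$ run through $(0,\sigma]$ in every such chart defines a plan $X$ with marginals $\nu(\xi)$. It is integral if $\xi$ is.

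The set of $\tau\in\mathbb R$ with $j_k(\tau)>i$ and $z(\tau)\le\zeta$ has length $(G(\zeta)-F_k(i))_+$. The other type of corner is analogous. By periodicity, integrating one period of corners over all times equals integrating all corners over one period of time. Charts with $\sigma=0$ contribute nonnegatively to $V$. Thus, integrating over one period of each chart,
$$V(\xi)\ge\int\Big[\phi(z)+\sum_k\big(\psi_k(j_k)+\hat\rho_k(j_k,z)\big)\Big]d\tau.\tag{6}$$

Let $x$ be the atom represented by $j_k$, and put
$$e_k=\lambda_kd(x,z)^p+u_{j_k}-\phi_k(z).$$
Then $e_k\le2K\le W$ and $e_k\le\psi_k(j_k)+u_{j_k}+\rho_k(j_k,z)$. Since $\psi_k(j_k)+u_{j_k}\ge0$, inequality (5) gives
$$\psi_k(j_k)+u_{j_k}+\hat\rho_k(j_k,z)\ge e_k/2.$$

Put $J=\int(\phi(z)-\inf_M\phi)\,d\tau+\langle u,r-\nu(\xi)\rangle\ge0$. From (6) and the definition of $C$ we obtain
$$V(\xi)-\Lambda(u)\ge J+\frac12\int\sum_ke_k\,d\tau,\qquad \langle C,X\rangle-\Lambda(u)\le J+\int\sum_ke_k\,d\tau .$$
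This proves (a).

**Step 5: Proof of (b).** Choose $v$ minimizing $C_v+\sum_ku'_{kv_k}$. Take an optimal integer point $z$ in some chart, and lifts $j_k$ realizing the distances to it. In this chart set
$$\sigma=s,\qquad F_k(i)=s\Big\lceil\frac{i-j_k+1}{n}\Big\rceil,\qquad G(\zeta)=s\Big\lceil\frac{\zeta-z+1}{\ell}\Big\rceil .$$
Set the variables of all other charts to zero, and give the linearization variables their least values. This puts all the mass on $v$.

The computation of Step 4, with $z$ representing its own block, gives
$$V(\xi)\le s\Big[\phi(z)+\sum_k\big(\psi_k(j_k)+\hat\rho_k(j_k,z)\big)\Big]\le sC_v,$$
where the second inequality uses (5). Adding $\langle u',\nu(\xi)-r\rangle$ proves (b).

**Step 6: Proof of (c) and (d).** With one chart and one image per atom, $\sigma=s$ is a constant. Every constraint and every objective term then depends on a difference of two variables plus an integer. This is the dual of a minimum-cost flow problem. Positive parts give capacitated arcs, and linear terms give demands. Constraints give uncapacitated arcs, whose flows are the multipliers. This proves (c).

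For (d), translate all $F_k$ and $G$ of a chart so that one stored value of $G$ is zero. The thresholds are polynomially bounded (Step 7), and hence so are all values of $G$ in the objective. If one period of $F_k$ lies entirely above or below these values, shifting it toward them does not increase the objective. So a polynomially bounded optimum exists.

To repair a point that violates each constraint by at most $\delta$, proceed as follows.

1. Adjust the chart masses to be nonnegative with sum $s$.
2. Set negative increments, and increments of $G$ outside $Z$, to zero.
3. Decrease increments until no capacity and no chart mass is exceeded.
4. Fill the deficits greedily. This is possible because every atom has an image in every chart and $\|r_k\|_1\ge s$.
5. Rebuild $F_k$ and $G$ from their first values and the new increments, and raise the linearization variables where needed.

Each operation changes the variables by at most $\mathrm{poly}\cdot\delta$.

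**Step 7: Running time.** By the Monge inequality, the least index $a(z)$ attaining $\phi_k(z)$ is nondecreasing in $z$. A stack scan with binary searches computes one period of this lower envelope in time $\widetilde O(n)$.

The same inequality shows that $c(i,z)-\phi_k(z)$ is nonincreasing while $a(z)\le i$, and nondecreasing while $a(z)\ge i$. Hence $\psi_k(i)$ is attained at the last $z$ with $a(z)\le i$ or at the next integer.

Each $\Delta_i$ has at most three affine pieces, with polynomially bounded integer coefficients. Its thresholds are therefore explicit and polynomially bounded.

Finally, $\phi$ has $O(N)$ pieces of degree at most two per period, so one sweep finds all block minima. The program has $O(N\log W)$ terms and is built in time $\widetilde O(N)$. ∎
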